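\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\newcommand{\bint}[1]{\boldsymbol{#1}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Smooth Transformations of Interval Linear Programs: Preserving the Optimal Value Range Takes $2^k$ Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard ways of changing the form of an interval linear program make two copies of some coefficients. They are known to preserve one bound of the optimal value range, but they may lose the other, even for a fixed coefficient matrix. We determine how many copies are needed to keep both.

We consider smooth transformations into programs with inequality constraints and non-negative variables. The new program may have any size, and each of its coefficients may be the range of any fixed continuously differentiable function over the original intervals. We construct a fixed-matrix program with $k$ equations, and with $O(k)$ variables and constraints, for which every such transformation preserving the worst optimal value has at least $2^k$ coefficients that depend on the same original coefficient. This is tight: $2^k$ copies suffice to preserve the whole range of every program with $k$ equations and non-negative variables. For inequality-constrained programs with $k$ free variables, the answer is $2^k$ if the matrix is fixed, and lies between $2^k$ and $2^{k+1}$ otherwise. For interval matrices and affine transformations, exponentially many copies are needed even to keep the lost bound within a constant factor, or to preserve weak or strong feasibility. No complexity assumptions are used.
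\end{abstract}

\emph{Keywords.} Interval linear programming; Optimal value range; Transformations; Dependency problem; Lower bounds

\section{Introduction}\label{sec:intro}

The data of a linear program are often known only up to lower and upper bounds. Interval linear programming studies all the programs consistent with these bounds, and one of its basic tasks is to find the best and the worst of their optimal values \cite{Rohn,Hladik:2009}. See \cite{Hladik:2012} for a survey. The task is easiest for inequality constraints and non-negative variables, where each of the two values comes from a single known scenario. It is therefore natural to try to convert other programs into this form.

The obstacle is the \emph{dependency problem}: when a transformation copies an interval coefficient, the copies vary independently. Li \cite{Li} and Hlad\'ik \cite{Hladik:2017} identified transformations that are nevertheless harmless for feasibility. Garajov\'a, Hlad\'ik and Rada \cite{GHR} proved that splitting equations preserves the best optimal value, and that writing free variables as differences preserves the worst one. They also showed that each transformation can destroy the other bound. This happens even for a fixed coefficient matrix, although the optimal solutions and the finite optimal values are then unchanged. Further failures of the standard transformations are described in \cite{Hladik:2021}.

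These counterexamples concern particular transformations. Could a better transformation, with auxiliary variables and a few more copies, preserve both bounds? The only general obstruction we know of in the literature is the NP-hardness of computing the lost bound \cite{Rohn,Hladik:2012}. It excludes polynomial-time transformations if $\mathrm{P}\ne\mathrm{NP}$, but it does not bound the number of copies.

We answer the question for smooth transformations, a class that includes copying coefficients and evaluating arbitrary formulas in interval arithmetic. To remove $k$ equations from a program with non-negative variables, $2^k$ copies of each coefficient suffice, and $2^k$ copies of some coefficient can be necessary. The lower bound holds however many variables and constraints are added. It is attained by a network flow problem with a fixed matrix, whose worst value can be computed with $O(k)$ operations, so it is not a consequence of computational hardness. A dual statement holds for free variables. For interval matrices and the narrower class of affine transformations, we also prove exponential lower bounds for approximating the lost bound and for preserving feasibility.

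The closest lower bounds outside interval analysis concern extended formulations \cite{Yannakakis,Fiorini}, including the optimality of Balas' formulation for a union of polytopes \cite{Conforti}. There, the input enters only the objective function, whereas a transformation may place it anywhere in the constraint matrix. Linear programs that depend monotonically on their input have been studied as a model for Boolean functions \cite{OP,Sheshadri}. Our inputs are real, and the part of the program that does not depend on them is free of charge. We do borrow several ideas. The first lower bound combines marginal values of linear programs \cite{Williams} with a rank argument of the kind used in communication complexity (compare \cite{KW,Yannakakis}). The second combines the view of linear inequalities as mean payoff games \cite{AGG} with counting partial products, as in \cite{JS}.

Section~\ref{sec:ilp} fixes the notation and Section~\ref{sec:transf} defines the transformations. The tight bounds for the optimal value range are proved in Section~\ref{sec:range}. Section~\ref{sec:approx} deals with approximation and feasibility, and Section~\ref{sec:concl} lists the remaining gaps.

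\section{Interval Linear Programming}\label{sec:ilp}

Bold letters denote intervals, interval vectors and interval matrices, such as $\bint A=[\lb A,\ub A]=\{A:\lb A\le A\le\ub A\}$. A coefficient consisting of a single number is \emph{crisp}. An \emph{interval linear program} (ILP)
\begin{equation}\label{eq:ilp}
\text{minimize } \bint c^Tx \text{ subject to } \bint Ax\le\bint b,\ \ \bint Bx=\bint d,\ \ x_j\ge0\ \ (j\notin J)
\end{equation}
is the family of linear programs, called \emph{scenarios}, obtained by choosing every coefficient independently from its interval. The variables indexed by $J$ are \emph{free}. The program has a \emph{fixed matrix} if $\bint A$ and $\bint B$ are crisp. A system of constraints is \emph{weakly feasible} if some scenario is feasible, and \emph{strongly feasible} if all of them are.

An infeasible scenario has optimal value $\infty$, and an unbounded one has optimal value $-\infty$. The \emph{best value} $\lb f(P)$ and the \emph{worst value} $\ub f(P)$ of an ILP $P$ are the infimum and the supremum of the optimal values of its scenarios. They are the bounds of the \emph{optimal value range}.

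As in \cite{GHR}, a program or a system is of \emph{type} (III) if it has no equations and no free variables. Its best value is then attained by the \emph{best scenario} $(\lb A,\ub b,\lb c)$, and its worst value by the \emph{worst scenario} $(\ub A,\lb b,\ub c)$.

By $P^*$ we denote the family of the duals of all scenarios of $P$, turned into minimization programs by negating the objective. Equations of $P$ become free variables of $P^*$, and vice versa. If every scenario of $P$ has an optimal solution, then
\begin{equation}\label{eq:dual}
\lb f(P^*)=-\ub f(P),\qquad \ub f(P^*)=-\lb f(P).
\end{equation}
For type (III), the best scenario of $P^*$ is the dual of the worst scenario of $P$. The first equality therefore holds whenever $\ub f(P)$ is finite.

\section{Transformations of Interval Linear Programs}\label{sec:transf}

We start from the following result on the two standard transformations.

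\begin{theorem}[\cite{GHR}]\label{thm:GHR}
Replacing $\bint Bx=\bint d$ by $\bint Bx\le\bint d$, $\bint Bx\ge\bint d$ preserves $\lb f$. Replacing free variables by differences of non-negative variables preserves $\ub f$.
\end{theorem}

For an equation or a variable that has only crisp coefficients, these replacements change no optimal value, and we use them without comment.

A lower bound on all transformations requires a definition of a transformation. Some restriction is unavoidable, since an arbitrary algorithm could compute the range and return the program $\min\,[\lb f,\ub f]x$ subject to $x=1$. We require the new coefficients to be given by formulas in the old ones.

\paragraph{Symbols.} Let $P$ be an ILP in which some coefficients are \emph{symbols} $\bint z_e$, each occurring once. An \emph{input} assigns an interval to every symbol. The other coefficients of $P$ are constant intervals.

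\paragraph{Smooth transformations.} A \emph{smooth coefficient} is an interval of the form
\begin{equation}\label{eq:smooth}
\{h(\zeta_1,\dots,\zeta_s,\xi):\ \zeta_1\in\bint z_{e_1},\dots,\zeta_s\in\bint z_{e_s},\ \xi\in\bint\xi\}.
\end{equation}
Here $e_1,\dots,e_s$ is a possibly empty list in which repetitions are allowed, and $\bint\xi$ is a constant interval vector. The function $h$ is continuously differentiable on an open set that contains these boxes for all inputs under consideration. The coefficient \emph{depends on} $\bint z_e$ if $e$ is in the list.

A \emph{smooth transformation} of $P$ is an ILP $Q$ with smooth coefficients. Its dimensions, functions, lists and constants may be tailored to $P$ in any way, but they are the same for all inputs. The number of \emph{copies} of $\bint z_e$ in $Q$ is the total number of occurrences of $e$ in the lists. It is at least the number of coefficients that depend on $\bint z_e$.

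Evaluating a rational expression in interval arithmetic gives a coefficient of the form \eqref{eq:smooth}, with one list entry for each occurrence of a symbol. The exact range of the expression has this form too. Thus, the definition covers scaling, shifting of variables, preconditioning by a constant matrix and elimination with prescribed non-vanishing pivots, combined with any auxiliary variables and constraints. It does not cover branching on the input, or using the midpoint or an endpoint of an input interval as a crisp number.

\paragraph{Affine transformations.} A smooth transformation is \emph{affine} if all the functions $h$ are affine. All transformations considered in \cite{GHR} are affine, and each of the two in Theorem~\ref{thm:GHR} makes at most two copies of a symbol.

\section{Optimal Value Range under Transformations}\label{sec:range}

\subsection{General Case}

We first show that the whole range can be preserved if enough copies are made. The constructions adapt the known enumeration of sign vectors \cite{Rohn,Hladik:2012}, and they work when every coefficient is a symbol. The next lemma is a version of the convex hull argument of Rohn \cite{Rohn}.

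\begin{lemma}\label{lem:convex}
Let $g_i\le g_i'$, $i=1,\dots,k$, be affine functions on a convex set $X$. Suppose that for every $\sigma\in\{\pm1\}^k$ some point of $X$ satisfies $g_i\le0$ for all $i$ with $\sigma_i=1$, and $g_i'\ge0$ for all $i$ with $\sigma_i=-1$. Then some point of $X$ satisfies $g_i\le0\le g_i'$ for all $i$.
\end{lemma}
\begin{proof}
Take the points $x^+$ and $x^-$ for two sign vectors that differ only in the last entry, with $g_k(x^+)\le0\le g_k'(x^-)$. The segment between them contains a point with $g_k\le0\le g_k'$: either $x^+$ itself, or a zero of $g_k'$. The first $k-1$ conditions hold on the whole segment. The claim follows by induction, applied to $\{x\in X:g_k(x)\le0\le g_k'(x)\}$.
\end{proof}

\begin{theorem}\label{thm:up:eq}
Every ILP with non-negative variables and $k$ equations has an affine transformation of type \textnormal{(III)} that preserves the optimal value range and makes $2^k$ copies of each coefficient.
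\end{theorem}
\begin{proof}
For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ arise from the given program $P$ by replacing the $i$th equation with $\sigma_i\bint B_ix\le\sigma_i\bint d_i$, for every $i$. Let $Q$ minimize a variable $t$ subject to one block for each $\sigma$. The block has its own variables $x^\sigma$, and it consists of the constraints of $P_\sigma$ and of $\bint c^Tx^\sigma\le t$. Then
\[
\lb f(Q)=\max_\sigma\lb f(P_\sigma)\le\lb f(P),\qquad \ub f(Q)=\max_\sigma\ub f(P_\sigma)\le\ub f(P).
\]

Take a real $t>\ub f(Q)$ and any scenario of $P$. Lemma~\ref{lem:convex} applies to the set $X=\{x\ge0:Ax\le b,\ c^Tx\le t\}$ and the functions $g_i=g_i'=B_ix-d_i$. Hence the scenario has optimal value at most $t$, and $\ub f(P)\le\ub f(Q)$ follows.

For a real $t>\lb f(Q)$, apply the lemma to $X=\{x\ge0:\lb Ax\le\ub b,\ \lb c^Tx\le t\}$ with $g_i=\lb B_ix-\ub d_i$ and $g_i'=\ub B_ix-\lb d_i$. The resulting point satisfies $Bx=d$ for some $B\in\bint B$ and $d\in\bint d$. Thus $\lb f(P)\le t$, and $\lb f(P)\le\lb f(Q)$ follows.
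\end{proof}

For free variables we use the disjunctive formulation of Balas \cite{Balas}. If the matrix is not fixed, it needs additional constraints that switch off the infeasible orthants.

\begin{theorem}\label{thm:up:free}
Every ILP with no equations and $k$ free variables has an affine transformation of type \textnormal{(III)} that preserves the optimal value range and makes at most $2^{k+1}$ copies of each coefficient. For a fixed matrix, $2^k$ copies suffice.
\end{theorem}
\begin{proof}
Let $D_\sigma$ be the diagonal matrix with $\sigma\in\{\pm1\}^k$ at the free variables and ones elsewhere. Let $P_\sigma$ be the program of type (III) with the data $(\bint AD_\sigma,\bint b,D_\sigma\bint c)$, which is $P$ restricted to one orthant. Clearly, $\lb f(P)=\min_\sigma\lb f(P_\sigma)$.

By Theorem~\ref{thm:GHR}, $\ub f(P)$ is the value of the worst scenario after the substitution $x_j=x_j^+-x_j^-$. In that scenario, the columns of $x_j^+$ and $x_j^-$, including their costs, have a non-negative sum. We may therefore decrease both variables until one vanishes. This gives $\ub f(P)=\min_\sigma\ub f(P_\sigma)$.

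Let $Q$ minimize $\sum_\sigma t_\sigma$ subject to $\sum_\sigma\lambda_\sigma=1$ and, for all $\sigma$,
\begin{align}
\bint AD_\sigma x^\sigma&\le\bint b\lambda_\sigma,& \bint c^TD_\sigma x^\sigma&\le t_\sigma,& x^\sigma,\lambda_\sigma&\ge0,\nonumber\\
\bint AD_\sigma w^\sigma&\le\bint b\mu_\sigma,& -\mu_\sigma&\le t_\sigma,& w^\sigma,\mu_\sigma&\ge0.\label{eq:guard}
\end{align}
In the best (worst) scenario of $Q$, block $\sigma$ has the data of the best (worst) scenario of $P_\sigma$. Denote the optimal value of the latter by $\varphi_\sigma$. If $\varphi_\sigma=\infty$, then $\lambda_\sigma=\mu_\sigma=0$, and the least possible $t_\sigma$ is $0$. Otherwise $\mu_\sigma$ can be arbitrarily large, so \eqref{eq:guard} does not restrict $t_\sigma$. The least $t_\sigma$ is then $\lambda_\sigma\varphi_\sigma$ if $\varphi_\sigma$ is finite, and the scenario of $Q$ is unbounded if $\varphi_\sigma=-\infty$. In all cases, its optimal value is $\min_\sigma\varphi_\sigma$, as required.

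For a fixed matrix, omit \eqref{eq:guard}. This changes the value only if some block is feasible and some block contains a direction $r=D_\sigma x^\sigma$ with $Ar\le0$ and a negative cost. The value then becomes $-\infty$, which is correct. Indeed, in the best case some scenario of $P$ is feasible and has $c^Tr<0$, and in the worst case this is true of every scenario.
\end{proof}

\subsection{Special Case: Fixed Coefficient Matrix}

We now show that the number $2^k$ cannot be reduced, even on the class of programs for which \cite{GHR} obtains its strongest results.

\begin{example}\label{ex:flow}
Consider the acyclic network in Figure~\ref{fig:net}. Its nodes are $v_1,\dots,v_{k+1}$, the nodes $v_i^\beta$ for $1\le i\le k$ and $\beta=\pm1$, and a sink $\omega$. Its arc set $E$ consists of the \emph{branch arcs} $(v_i,v_i^\beta)$, the \emph{forward arcs} $(v_i^\beta,v_{i+1})$, the \emph{exit arcs} $(v_i^\beta,\omega)$, and the \emph{last arc} $\star=(v_{k+1},\omega)$. Let $P_k$ be the program
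\[
\begin{array}{lll}
\text{minimize}&\sum_{e\in E}\bint z_ex_e\\[2pt]
\text{subject to}&x\ge0\text{ is a unit flow from $v_1$ to $\omega$},\\
&x_{(v_i,v_i^{+})}\le p_i,\quad x_{(v_i,v_i^{-})}\le1-p_i,&i=1,\dots,k,\\
&p_i=[0,1],\quad p_i\ge0,&i=1,\dots,k,
\end{array}
\]
with the crisp flow constraints written as inequalities. It has a fixed matrix, $7k+1$ non-negative variables and $k$ equations. Every scenario has an optimal solution, since the feasible set is bounded and the flow can leave through the first two exit arcs.

We use the inputs $\bint z_e=[-1,u_e]$ with $u\in(-1,1)^E$. The worst costs are $u$. The optimal value is convex in $p$, so its maximum is attained at a vertex of $[0,1]^k$, where exactly one branch arc is open at each $v_i$. Therefore $\ub f(P_k)=W(u)$, where
\begin{equation}\label{eq:W}
W(u)=\max_{\sigma\in\{\pm1\}^k}\ \min_{\Pi}\ \sum_{e\in\Pi}u_e,
\end{equation}
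and $\Pi$ runs over the paths from $v_1$ to $\omega$ that avoid all arcs $(v_i,v_i^{-\sigma_i})$. A backward pass through the network computes $W(u)$ with $O(k)$ operations.

The dual program $P_k^*$ has a fixed matrix, no equations and $k$ free variables. By \eqref{eq:dual}, $\lb f(P_k^*)=-W(u)$.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth]
\node (a) at (0,0) {$v_1$};
\node (ap) at (1.5,1) {$v_1^+$};
\node (am) at (1.5,-1) {$v_1^-$};
\node (b) at (3,0) {$v_2$};
\node (bp) at (4.5,1) {$v_2^+$};
\node (bm) at (4.5,-1) {$v_2^-$};
\node (c) at (6,0) {$v_3$};
\node (w) at (8.5,0) {$\omega$};
\foreach \x/\y in {a/ap,a/am,ap/b,am/b,b/bp,b/bm,bp/c,bm/c} \draw[->] (\x)--(\y);
\draw[->,very thick] (c)--node[above]{$\star$}(w);
\draw[->,dashed] (ap) to[bend left=40] (w);
\draw[->,dashed] (am) to[bend right=40] (w);
\draw[->,dashed] (bp) to[bend left=15] (w);
\draw[->,dashed] (bm) to[bend right=15] (w);
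\end{tikzpicture}
\caption{The network of Example~\ref{ex:flow} for $k=2$. Exit arcs are dashed.}\label{fig:net}
\end{figure}

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $Q$ be a smooth transformation of $P_k$ of type \textnormal{(III)} with $\ub f(Q)=\ub f(P_k)$ for all inputs of Example~\ref{ex:flow}. Then at least $2^k$ coefficients of $Q$ depend on $\bint z_\star$. The same holds for a smooth transformation of $P_k^*$ of type \textnormal{(III)} with $\lb f(Q)=\lb f(P_k^*)$ for these inputs.
\end{theorem}

The proof finds one input at which the relevant scenario of $Q$ has $2^k$ special primal solutions and $2^k$ special dual solutions. Every pair of them gives a marginal value of $u_\star$, and these values form an identity matrix.

\begin{proof}
\emph{Step 1: a common form of both claims.} Index the rows and columns of a real matrix $M$ from $0$, and let $e_0$ be the corresponding unit vector. We say that $M$ has \emph{value} $\varphi$ if there are $x,y\ge0$ with $x_0=y_0=1$ and
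\[
Mx\le\varphi e_0,\qquad M^Ty\ge\varphi e_0.
\]
By strong duality, $\left(\begin{smallmatrix}0&c^T\\-b&A\end{smallmatrix}\right)$ has value $\varphi$ if the program $\min\{c^Tx:Ax\le b,\ x\ge0\}$ has the finite optimal value $\varphi$. Also, if $M$ has value $\varphi$, then $-M^T$ has value $-\varphi$.

Arrange the interval data of $Q$ in this block form. For the second claim, take the negative transpose. In both cases we get a matrix of smooth coefficients whose upper bound $M(u)$ has value $W(u)$ for all $u\in(-1,1)^E$. Each entry of $M(u)$ is the maximum of its function $h$ over the box in \eqref{eq:smooth}. Hence it is continuous and non-decreasing in $u$.

\emph{Step 2: inputs at which all paths tie.} Let $T\subseteq\mathbb R^E$ be the space of vectors of the form $u_{(v,v')}=\pi(v)-\pi(v')$, where $\pi$ is a function on the nodes with $\pi(\omega)=0$. For such $u$, every path from $v_1$ to $\omega$ has cost $\pi(v_1)$. Thus $W(u)=\pi(v_1)$, and $W$ is linear on $T$.

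For $\sigma,\tau\in\{\pm1\}^k$, define two incidence vectors:
\begin{itemize}
\item $\chi_\sigma$ marks the branch arcs $(v_i,v_i^{-\sigma_i})$, for all $i$;
\item $\psi_\tau$ marks the exit arc at $v_i^{\tau_i}$ and the forward arc at $v_i^{-\tau_i}$, for all $i$.
\end{itemize}
Exactly one path $\Pi(\sigma,\tau)$ from $v_1$ to $\omega$ avoids both sets of marked arcs. It takes an exit arc at the first $i$ with $\sigma_i\ne\tau_i$, if there is one. Hence
\begin{equation}\label{eq:equality}
\star\in\Pi(\sigma,\tau)\iff\sigma=\tau.
\end{equation}
Moreover,
\begin{equation}\label{eq:ties}
W(u+\tfrac12\psi_\tau)=W(u)=W(u-\tfrac12\chi_\sigma)\qquad\text{for }u\in T.
\end{equation}
The first equality holds because every minimum in \eqref{eq:W} includes a path not marked by $\psi_\tau$. The second holds because no minimum increases, and the one for $\sigma$ is unchanged.

\emph{Step 3: primal solutions.} Let $U=T\cap(-\frac12,\frac12)^E$. By \eqref{eq:ties}, for every $\tau$ and every $u\in U$, the system
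\begin{equation}\label{eq:primal}
M(u+\tfrac12\psi_\tau)\,x\le W(u)e_0,\qquad x\ge0,\quad x_0=1
\end{equation}
has a solution. We claim that, after $U$ is replaced by a non-empty subset open in $T$, a solution $x_\tau(u)$ can be chosen continuously in $u$.

The polyhedron \eqref{eq:primal} has a vertex, which is determined by a non-singular square subsystem. Fix a square subsystem and a positive integer $n$. The set of $u\in U$ for which its determinant has absolute value at least $1/n$, and its solution satisfies \eqref{eq:primal}, is closed in $U$. These countably many sets cover $U$. By the Baire category theorem, one of them contains a non-empty open set, and the solution is continuous there by Cramer's rule. Doing this for each $\tau$ in turn proves the claim. Fix a point $u^*$ in the final set $U$.

\emph{Step 4: dual solutions.} Put $u^\sigma=u^*-\frac12\chi_\sigma$. By \eqref{eq:ties}, there is $y_\sigma\ge0$ with $(y_\sigma)_0=1$ and
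\begin{equation}\label{eq:dualsol}
M(u^\sigma)^Ty_\sigma\ge W(u^*)e_0.
\end{equation}
The matrix $M(u)$ need not be differentiable, so we construct a differentiable lower estimate. For each entry, choose a point $(\zeta,\xi)$ that maximizes its function $h$ at the input $u^\sigma$. Put $\zeta_i(u)=u_{e_i}$ if $\zeta_i=u^*_{e_i}$, and $\zeta_i(u)=\zeta_i$ if $\zeta_i<u^*_{e_i}$. Let $M_\sigma(u)$ be the matrix of the numbers $h(\zeta(u),\xi)$. For $u$ near $u^*$ in $\mathbb R^E$, we have $\zeta_i(u)\in[-1,u_{e_i}]$. Hence $M_\sigma$ is differentiable there, and
\begin{equation}\label{eq:minor}
M_\sigma(u)\le M(u),\qquad M_\sigma(u^*)=M(u^\sigma).
\end{equation}
Let $\partial_eM_\sigma$ denote the partial derivative with respect to $u_e$ at $u^*$. If $e$ is marked by $\chi_\sigma$, then every $\zeta_i$ with $e_i=e$ is at most $u_e^*-\frac12$, so $\partial_eM_\sigma=0$. For any other $e$, a small decrease of $u_e$ from $u_e^*$ keeps $\zeta(u)$ in the box on which $(\zeta,\xi)$ is a maximizer. Therefore $\partial_eM_\sigma\ge0$.

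\emph{Step 5: the marginal values form a flow.} Fix $\sigma$ and $\tau$, and define $K\in\mathbb R^E$ by
\[
K_e=y_\sigma^T(\partial_eM_\sigma)\,x_\tau(u^*).
\]
By Step 4, $K$ is non-negative and vanishes on the arcs marked by $\chi_\sigma$.

Let $w\in T$, $\theta\in\{0,1\}$ and $u(t)=u^*+tw$. For small $t>0$, relations \eqref{eq:primal}--\eqref{eq:minor} and the monotonicity of $M$ give
\begin{align*}
y_\sigma^TM_\sigma\bigl(u(t)+\theta t\psi_\tau\bigr)\,x_\tau(u(t))&\le y_\sigma^TM\bigl(u(t)+\tfrac12\psi_\tau\bigr)\,x_\tau(u(t))\le W(u(t)),\\
y_\sigma^TM_\sigma(u^*)\,x_\tau(u(t))&\ge W(u^*).
\end{align*}
Subtract the second line from the first, divide by $t$, and let $t\to0$. Since $x_\tau$ is continuous and $W$ is linear on $T$, we obtain
\[
K^T(w+\theta\psi_\tau)\le W(w).
\]
The choice $w=0$, $\theta=1$ shows that $K$ vanishes on the arcs marked by $\psi_\tau$. The choice $\theta=0$, used for both $w$ and $-w$, shows that
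\[
\sum_{(v,v')\in E}K_{(v,v')}\bigl(\pi(v)-\pi(v')\bigr)=\pi(v_1)\qquad\text{whenever }\pi(\omega)=0.
\]
So $K$ is a non-negative unit flow from $v_1$ to $\omega$. As the network is acyclic, $K$ is a convex combination of paths, and the only path available to it is $\Pi(\sigma,\tau)$.

\emph{Step 6: rank.} By \eqref{eq:equality} and Step 5,
\[
\bigl(y_\sigma^T\partial_\star M_\sigma\bigr)\,x_\tau(u^*)=\begin{cases}1&\text{if }\sigma=\tau,\\0&\text{otherwise.}\end{cases}
\]
The $2^k$ row vectors $y_\sigma^T\partial_\star M_\sigma$ are therefore linearly independent. All of them vanish in every column that has no coefficient depending on $\bint z_\star$. Hence at least $2^k$ columns contain such a coefficient.
\end{proof}

By \cite{GHR}, splitting the equations of $P_k$ preserves its optimal solutions and its finite optimal values. It does so with a single copy of $\bint z_\star$, and it changes the range only by creating infeasible scenarios. Theorem~\ref{thm:main} gives the cost of repairing this defect. A smooth transformation of type (III) that keeps the finite optimal values and has no infeasible scenario preserves $\ub f$, and so it needs $2^k$ copies.

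The exponential growth remains if the new program may keep some equations or free variables.

\begin{corollary}
Let $Q$ be a smooth transformation of $P_k$ that preserves $\ub f$ and has at most $r$ equations, with any number of free variables. Then at least $2^{k-r-1}$ of its coefficients depend on $\bint z_\star$. For a smooth transformation of $P_k^*$ that preserves $\lb f$ and has at most $r$ free variables, with any number of equations, the bound is $2^{k-r-2}$.
\end{corollary}
\begin{proof}
In the first case, remove the free variables by Theorem~\ref{thm:GHR} and then the equations by Theorem~\ref{thm:up:eq}. Each coefficient of $Q$ is copied at most $2^{r+1}$ times. In the second case, Theorems~\ref{thm:GHR} and~\ref{thm:up:free} give at most $2^{r+2}$ copies. Theorem~\ref{thm:main} applies to the resulting program.
\end{proof}

\section{Approximate Values and Feasibility under Transformations}\label{sec:approx}

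Theorem~\ref{thm:main} needs exact equality of the values. Indeed, a single smooth coefficient whose function $h$ approximates $W$ achieves an arbitrarily small error. In this section we restrict ourselves to affine transformations and allow an interval matrix. Much weaker requirements then force exponentially many copies.

\begin{example}\label{ex:gain}
Let $k\ge3$, and let $e_1,\dots,e_m$ be the edges of the complete graph on $\{1,\dots,k\}$. For each edge $e_\nu$ and each assignment $\alpha\in\{\pm1\}^{e_\nu}$ of signs to its ends, introduce a symbol $\bint z_{\nu\alpha}$ and a variable $w_{\nu\alpha}$. Let $R_k$ be the program
\[
\begin{array}{lll}
\text{minimize}&-t_m+\sum_{i=1}^k\bigl(t_0+[-1,1]x_i\bigr)\\[3pt]
\text{subject to}&\sum_\alpha w_{\nu\alpha}\le t_{\nu-1},\quad t_\nu\le\sum_\alpha\bint z_{\nu\alpha}w_{\nu\alpha},&\nu=1,\dots,m,\\[3pt]
&\sum_{(\nu,\alpha):\,i\in e_\nu,\ \alpha_i=\beta}w_{\nu\alpha}\le t_0+\beta x_i,&i=1,\dots,k,\ \beta=\pm1,\\[3pt]
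&t_0\le1,\quad t\ge0,\quad w\ge0.
\end{array}
\]
It has $2k(k-1)$ symbols and $k$ free variables. We use the inputs $\bint z_{\nu\alpha}=[0,a_{\nu\alpha}]$ with $0\le a_{\nu\alpha}\le\frac12$. For $\sigma\in\{\pm1\}^k$, the subscript $\nu\sigma$ refers to the restriction of $\sigma$ to $e_\nu$. We claim that
\[
\lb f(R_k)=-F(a),\qquad\text{where}\quad F(a)=\max_\sigma\prod_{\nu=1}^ma_{\nu\sigma}.
\]

Given $\sigma$, set $x=\sigma$, $t_0=1$, $w_{\nu\sigma}=t_{\nu-1}$ and $t_\nu=a_{\nu\sigma}t_{\nu-1}$, and let the other $w_{\nu\alpha}$ be zero. Since $\sum_\nu w_{\nu\sigma}\le2$, this point is feasible in a suitable scenario and has the objective value $-\prod_\nu a_{\nu\sigma}$.

Conversely, take a feasible point of any scenario, and choose $\sigma$ with $\sigma_ix_i=|x_i|$ for all $i$. The variables $w_{\nu\alpha}$ that disagree with $\sigma$ have a sum of at most $\Delta=\sum_i(t_0-|x_i|)$. Hence $t_m\le\prod_\nu a_{\nu\sigma}+\Delta$, and the objective value is at least $-t_m+\Delta\ge-F(a)$.

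The origin is always feasible, so every scenario has an optimal solution. The dual $R_k^*$ has non-negative variables and $k$ equations, and $\ub f(R_k^*)=F(a)$.
\end{example}

To pass from values to feasibility, define the \emph{test system} of a program $Q$ with the objective $\bint c^Tx$. It consists of the constraints of $Q$ and of
\[
\bint c^Tx+\lambda\le0,\qquad 1\le\bint z_0\lambda,\qquad\lambda\ge0,
\]
where $\bint z_0$ is a new symbol with the inputs $[0,a_0]$, $a_0>0$. It is weakly feasible if $\lb f(Q)<-1/a_0$, and it is not weakly feasible if $\lb f(Q)>-1/a_0$.

\begin{lemma}\label{lem:cycle}
Let $C>1$. Consider a system of type \textnormal{(III)} with affine coefficients in the symbols $\bint z_0$ and $\bint z_{\nu\alpha}$. Suppose that it is weakly feasible whenever $a_0F(a)=C$, and that it is not weakly feasible whenever $a_0F(a)=1/C$. If it contains $d_0$ copies of $\bint z_0$ and $d$ copies of the other symbols, then $d_0d\ge2^k$.
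\end{lemma}
\begin{proof}
\emph{Step 1: a normal form.} Number the copies $j=1,\dots,N$, where $N=d_0+d$. Let $g_j$ be the upper endpoint of the symbol of copy $j$. Weak feasibility means feasibility of the best scenario. Since the coefficients are affine, this scenario is a constant system of inequalities, to which each copy $j$ adds one term $r_jg_jx_{q(j)}$ on the right-hand side of one row. Here $r_j\ge0$ is a constant, and $x_{q(j)}$ is a variable or the number $1$.

Replace each such term by $r_jp_j$, and add the constraints $s_j\le x_{q(j)}$. The scenario is feasible if and only if the new system has a solution with $s\ge0$ and $p_j=g_js_j$. Eliminate $x$ by Fourier--Motzkin elimination, treating $s$ and $p$ as parameters. Only non-negative combinations of rows are formed, so $s$ stays on the left and $p$ on the right, both with non-negative coefficients. Move each constant term to the side on which it is non-negative, and put $g_0=1$. Weak feasibility is now equivalent to the solvability of
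\begin{equation}\label{eq:normal}
\sum_{j=0}^NG_{\rho j}s_j\le\sum_{j=0}^NH_{\rho j}g_js_j\quad\text{for all rows }\rho,\qquad s\ge0,\quad s_0=1.
\end{equation}
The matrices $G,H\ge0$ do not depend on the input, and $G_{\rho0}H_{\rho0}=0$ for every $\rho$.

\emph{Step 2: weights.} The \emph{star} of a vertex $i$ is the set of all $\nu$ with $i\in e_\nu$. Choose real numbers $\theta_\nu>2$ and $\theta_{\nu i}\in(-1,1)$, $i\in e_\nu$, so that the $\theta_{\nu i}$ sum to zero over the star of each $i$. We also require that, after one $\theta_{\nu i}$ is omitted for each $i$, the remaining numbers, including the $\theta_\nu$, are linearly independent over $\mathbb Q$. For $n\in\mathbb Z^m$ and $\sigma\in\{\pm1\}^k$, put
\[
\ell_{\nu\alpha}=\theta_\nu+\sum_{i\in e_\nu}\alpha_i\theta_{\nu i}>0,\qquad \ell(n,\sigma)=\sum_\nu n_\nu\ell_{\nu\sigma},\qquad L=\sum_\nu\theta_\nu.
\]
For the all-ones vector $\mathbf 1$, we have $\ell(\mathbf1,\sigma)=L$ for every $\sigma$. Expanding $\ell(n,\sigma)$ in the independent numbers gives the following property:
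\begin{itemize}
\item[($*$)] The number $\ell(n,\sigma)$ determines $n$. It also determines $\sigma_i$ for every $i$ on whose star $n$ is not constant.
\end{itemize}
Give a copy of $\bint z_{\nu\alpha}$ the \emph{weight} $\ell_{\nu\alpha}$, a copy of $\bint z_0$ the weight $-L$, and the index $0$ the weight $0$.

\emph{Step 3: an infeasible input gives a digraph.} For a small $\varepsilon>0$, let $g$ correspond to the input $a_{\nu\alpha}=\varepsilon^{\ell_{\nu\alpha}}$, $a_0=\varepsilon^{-L}/C$. Then $F(a)=\varepsilon^L$, so \eqref{eq:normal} has no solution. By the Farkas lemma, there is $y\ge0$ with
\[
\eta_j:=\sum_\rho y_\rho G_{\rho j}\ \ge\ g_j\sum_\rho y_\rho H_{\rho j}\qquad(j=0,\dots,N),
\]
where the inequality for $j=0$ is strict. In particular, $\eta_0>0$.

For each $j$ with $\eta_j>0$, choose a row $\rho(j)$ that maximizes $y_\rho G_{\rho j}$, and draw an arc $j\to l$ for every $l$ with $H_{\rho(j)l}>0$. There is no loop at $0$. Since $y_{\rho(j)}$ is at least a constant multiple of $\eta_j$, every arc satisfies
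\begin{equation}\label{eq:arc}
\eta_l\ge\kappa g_l\eta_j>0.
\end{equation}
Here and below, $\kappa\in(0,1)$ is a sufficiently small constant that depends only on $G$, $H$ and $C$.

\emph{Step 4: feasible inputs give cycles.} For each $\sigma$, change the input by setting $a_0=C\varepsilon^{-L}$, and $a_{\nu\alpha}=0$ whenever $\alpha$ disagrees with $\sigma$. The corresponding vector $g^\sigma$ satisfies $g^\sigma\le C^2g$. Now $a_0F(a)=C$, so \eqref{eq:normal} with $g^\sigma$ has a solution $s$.

Let $\eta_j>0$ and $s_j>0$. The largest term on the right-hand side of row $\rho(j)$ gives an arc $j\to l$ with $g_l^\sigma>0$ and $g_ls_l\ge\kappa s_j$. Following such arcs from $0$, we reach a simple cycle $Z_\sigma$. All copies of the symbols $\bint z_{\nu\alpha}$ on this cycle agree with $\sigma$, and
\begin{equation}\label{eq:cycle}
\prod_{l\in Z_\sigma}g_l\ge\kappa^{N+1}.
\end{equation}

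Consider the ratios $\eta_l/(g_l\eta_j)$ on the arcs $j\to l$ of $Z_\sigma$. Each is at least $\kappa$ by \eqref{eq:arc}, and their product is at most $\kappa^{-(N+1)}$ by \eqref{eq:cycle}. Hence their product along any segment of the cycle lies between $\kappa^{N+1}$ and $\kappa^{-2(N+1)}$. Define the weight of a segment from $j$ to $l$ as the total weight of its nodes after $j$, up to and including $l$. If this weight is $\varphi$, then $\eta_l/\eta_j$ equals $\varepsilon^\varphi$ up to a factor between two positive constants independent of $\varepsilon$.

The possible weights of segments form a finite set, also independent of $\varepsilon$. We can therefore fix $\varepsilon$ so small that every $Z_\sigma$ has weight zero, and that any two segments with the same first node and the same last node have the same weight, even if they lie on different cycles.

\emph{Step 5: counting.} Suppose that $Z_\sigma$ contains $n_\nu$ copies of $\bint z_{\nu\sigma}$ and $n_0$ copies of $\bint z_0$, and write $n=(n_1,\dots,n_m)$. Its weight is $\ell(n-n_0\mathbf1,\sigma)=0$, so $n=n_0\mathbf1$ by ($*$). As the cycle is not a loop at $0$, we have $n_0\ge1$.

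Start at a copy $j$ of $\bint z_0$ on $Z_\sigma$. Walk along the cycle until the edges of the visited copies first cover the whole star of some vertex $i_0$. Let this happen at a copy $l$ of $\bint z_{\nu\sigma}$, so that $i_0\in e_\nu$. We claim that the pair $(j,l)$ determines $\sigma$.

The symbol of $l$ gives the signs at both ends of $e_\nu$. For any other vertex $i$, the edge $\{i,i_0\}$ has been visited, but the star of $i$ is not yet covered. The numbers of visits are thus not constant on this star. The copies of $\bint z_0$ on the segment only subtract a multiple of $\mathbf1$ from these numbers. By ($*$), the weight of the segment determines $\sigma_i$, and by Step 4 this weight depends only on $(j,l)$. This proves the claim. There are $d_0d$ possible pairs and $2^k$ sign vectors.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $k\ge3$ and $\gamma\ge1$. Let $Q$ be an affine transformation of $R_k$ of type \textnormal{(III)} such that
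\[
-\gamma F(a)\le\lb f(Q)\le-F(a)/\gamma
\]
for all inputs of Example~\ref{ex:gain}. Then $Q$ contains at least $2^k$ copies of symbols in total. The same holds for an affine transformation of $R_k^*$ of type \textnormal{(III)} with $F(a)/\gamma\le\ub f(Q)\le\gamma F(a)$ for these inputs.
\end{theorem}
\begin{proof}
The test system of $Q$ satisfies the assumptions of Lemma~\ref{lem:cycle} with $C=2\gamma$ and $d_0=1$. For the second claim, apply the first one to $Q^*$, whose best value is $-\ub f(Q)$.
\end{proof}

The factor $\gamma$ may depend on $k$ in any way. For comparison, Theorems~\ref{thm:up:eq} and~\ref{thm:up:free} preserve the ranges of these two programs exactly, with $O(k^22^k)$ copies.

Finally, we turn to feasibility. Let $S$ be a system $\bint Ax\le\bint b$ with $x_j\ge0$ for $j\notin J$. Its \emph{Farkas alternative} $S^\circ$ is the system
\[
(\bint A^Ty)_j=0\ \ (j\in J),\qquad(\bint A^Ty)_j\ge0\ \ (j\notin J),\qquad\bint b^Ty\le-1,\qquad y\ge0.
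\]
In every scenario, exactly one of the two systems is feasible. Hence either of them is weakly feasible if and only if the other is not strongly feasible. Let $S_k$ be the test system of $R_k$. It has $k$ free variables, while $S_k^\circ$ has $k$ equations and non-negative variables. Both have $O(k^2)$ variables and constraints.

\begin{theorem}\label{thm:feas}
Let $k\ge3$. Every affine transformation of $S_k$ of type \textnormal{(III)} that is weakly feasible for exactly the same inputs as $S_k$ contains at least $2^{k/2+1}$ copies of symbols in total. The same holds for $S_k^\circ$ and strong feasibility.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:cycle} with $C=2$ gives $d_0+d\ge2\sqrt{d_0d}\ge2^{k/2+1}$. If a system $Q$ of type (III) is strongly feasible exactly when $S_k^\circ$ is, then $Q^\circ$ is of type (III) and is weakly feasible exactly when $S_k$ is. Since $Q$ and $Q^\circ$ contain the same number of copies, the second claim follows from the first.
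\end{proof}

\section{Conclusion}\label{sec:concl}

By \cite{GHR}, two copies of each coefficient are enough to remove equations or free variables while keeping one bound of the optimal value range. We showed that no smooth transformation into type (III) can also keep the other bound with fewer than $2^k$ copies in the worst case, where $k$ is the number of equations or free variables removed. This holds already for a fixed coefficient matrix. The number is exact for removing equations from programs with non-negative variables, and for removing free variables from inequality-constrained programs with a fixed matrix. For interval matrices and affine transformations, the growth remains exponential if only an approximate value, or only feasibility, has to be preserved.

Two gaps remain. For free variables and an interval matrix, our bounds $2^k$ and $2^{k+1}$ differ by a factor of two. For feasibility, we proved a lower bound of $2^{k/2+1}$ copies, while our constructions use $O(k^22^k)$ copies on the same systems. We do not know which exponent is correct.

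\end{document}
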